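# Exact Limits on Estimating Representation Alignment from Sampled Inputs and Features under a Bounded Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

**A recording samples both the stimuli and the neurons of a representation. Centered kernel alignment (CKA) can be corrected for this double sampling, but it has been unclear which other similarity measures can be recovered at all. We answer this question for possibly nonlinear representations of rank at most $d$, with eigenvalues at most $1/d$, total variance bounded below, and sub-exponential responses recorded on two trials with independent noise. Suppose that $N$ independent sessions each sample $P$ stimuli and $Q$ neurons per population, all growing as powers of $d$. Away from a discrete family of thresholds, we find the exact limiting minimax error of every measure that is a continuous function of the mixed moments of the two kernel operators. The moments up to an explicit order can be estimated, and the error is half the largest range that they leave open. In one session, CKA becomes estimable when $\min(P,Q)$ passes $d^{1/2}$. Until $d^{2/3}$, the only estimable scale-invariant measures are functions of CKA and the two participation ratios. The Procrustes overlap has limiting error exactly $1/8$ between $d^{1/2}$ and $d^{3/4}$, and its error stays positive at every exponent below one.**

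**Keywords:** CKA; Procrustes distance; Representation alignment; Minimax estimation

## Introduction

Neuroscience and machine learning compare representations through a growing collection of scores. These include CKA (Kornblith et al., 2019), Procrustes shape distances (Williams et al., 2021), and regression-based predictivity (Yamins et al., 2014). The choice among them is usually argued from their invariances. An experimenter has to ask a prior question: does the recording contain enough information to compute the score?

Chun, Canatar, Chung, and Lee (2025) showed why this question is pressing. Standard CKA estimates can be near zero for perfectly aligned populations when the dimensionality exceeds the number of recorded neurons. They removed the sampling bias from the three moments that make up CKA, and proposed averaging these moments over independent experiments. Their success raises the hope that every similarity measure can be repaired in a similar way.

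Here we determine how far this hope is justified, for high-dimensional representations with a bounded spectrum. The sampling budget fixes an integer $k$. Mixed moments of the two kernel operators up to order $k$ can be estimated. Conversely, *any* two geometries that share these moments can be realized, to arbitrary accuracy, by neural populations whose recordings are asymptotically indistinguishable. The converse is the main difficulty, because the operators need not commute and a recording contains many statistics besides moments.

The result gives CKA a statistical justification. At the smallest budgets that reveal anything about alignment, what they reveal is CKA. It also gives exact error floors for Procrustes distance and ridge predictivity that no bias correction can remove.

## Problem Statement

We use the generative framework of Chun, Canatar, et al. (2025), with noise added. There are two populations, $s\in\{a,b\}$. A *session* draws $P$ stimuli $x_i$, shared by both populations, and $Q$ neurons $u^s_\alpha$ from each population. All draws are independent, from fixed unknown distributions. On trials $\tau=1,2$, the session records

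$$\Phi^{s,\tau}_{i\alpha}=f_s(x_i,u^s_\alpha,\epsilon^{s,\tau}_{i\alpha}),$$

where $f_s$ is unknown and the noise variables are i.i.d. Noiseless responses are allowed. The second trial serves to separate signal variance from noise variance.

The data consist of $N$ independent sessions, each with fresh stimuli and neurons. We ask for the smallest worst-case error with which any procedure can estimate a given similarity measure.

## Our Contribution

Within the model class defined below:

- We give one formula for the limiting minimax error of every continuous similarity measure, at every non-threshold polynomial budget.
- We show that, in the first informative regime, CKA and the participation ratios generate all estimable scale-invariant measures.
- We evaluate the formula for Procrustes distance and ridge predictivity, and determine how much pooling over sessions helps.

## Definitions

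### Kernel operators

Let $\phi_s(x,u)=\mathbb E_\epsilon f_s(x,u,\epsilon)$ be the tuning function, and let $\bar\phi_s=\phi_s-\mathbb E_x\phi_s$. Let $T_s$ be the integral operator with centered kernel $\mathbb E_u[\bar\phi_s(x,u)\bar\phi_s(x',u)]$.

Fix $c\in(0,1)$ and $B\ge B_0$, where $B_0$ is an absolute constant. The class $\mathcal M_d$ consists of all models such that, for both populations,

$$\operatorname{rank}T_s\le d,\qquad \|T_s\|\le 1/d,\qquad \operatorname{tr}T_s\ge c,\qquad \|f_s\|_{L^j}\le Bj\ \ (j\ge2).\tag{1}$$

The participation ratio $\gamma_s=(\operatorname{tr}T_s)^2/\operatorname{tr}T_s^2$ then lies in $[cd,d]$. We assume neither linearity nor Gaussianity.

### Profiles and similarity measures

A *word* $w=s_1\cdots s_m$ is a nonempty string in the letters $a,b$, of length $|w|=m$. The *profile* of a model is its list of mixed moments,

$$t(w)=d^{\,m-1}\operatorname{tr}(T_{s_1}\cdots T_{s_m})\in[-1,1].$$

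Profiles can also be described through matrices. A *pair of size $n$* is a pair $S=(S_a,S_b)$ of positive semidefinite matrices on a common Euclidean space, each of norm at most one and rank at most $n$. Its profile is $t(w)=n^{-1}\operatorname{tr}S_w$, where $S_w=S_{s_1}\cdots S_{s_m}$. Sizes add under direct sums.

Let $\mathcal K$ be the closure, under coordinatewise convergence, of the profiles of pairs with $t(a),t(b)\ge c$. This set is compact and contains the profile of every model in $\mathcal M_d$.

A *similarity measure* is a continuous function $F:\mathcal K\to\mathbb R$. Three examples are

$$\mathrm{CKA}=\frac{t(ab)}{\sqrt{t(aa)t(bb)}},\qquad \mathcal P=\operatorname{tr}\big(T_a^{1/2}T_bT_a^{1/2}\big)^{1/2},\qquad \mathcal L_\lambda=\frac{\operatorname{tr}\big[T_bT_a(T_a+\lambda/d)^{-1}\big]}{\operatorname{tr}T_b}.$$

We call $\mathcal P$ the *Procrustes overlap*, since the squared Procrustes distance is $\operatorname{tr}T_a+\operatorname{tr}T_b-2\mathcal P$ (Harvey et al., 2023). The *ridge predictivity* $\mathcal L_\lambda$, for $\lambda>0$, is one minus the relative penalized error of predicting population $b$ from population $a$. Appendix F checks that all three are continuous.

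The minimax error is

$$R_d(F)=\inf_{\widehat F}\ \sup_{\mathcal M_d}\ \mathbb E\,|\widehat F-F(t)|.$$

The *ambiguity of $F$ at order $k$* is

$$\omega_k(F)=\max\big\{|F(t)-F(t')| : t,t'\in\mathcal K,\ t(w)=t'(w)\text{ for all }|w|\le k\big\}.$$

## Existing Estimators and Bounds

**Moment estimators.** Products of entries along cycles estimate spectral moments without bias (Li et al., 2014; Kong & Valiant, 2017). Chun, Chung, and Lee (2025) extended this idea to sampled rows and columns, and handled noise by alternating between trials. We use a block version of their estimator.

**Second-order measures.** Kang et al. (2025) describe the bias caused by limited neurons using random matrix theory. Xiong et al. (2026) prove a dimension-free variance bound for estimating the unnormalized distance $\|T_a-T_b\|_{HS}^2$ under double sampling. In $\mathcal M_d$ this quantity is at most $2/d$, and their bound resolves that scale once $P,Q\gg d$.

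**Shape distances.** Pospisil et al. (2024) estimate Procrustes distance for a fixed set of neurons by a polynomial in estimated moments. Their lower bound concerns the plug-in estimator.

To our knowledge, no earlier result characterizes the best possible error for all such measures, or shows that mixed moments exhaust the usable information.

## The Limiting Error of Every Similarity Measure

Let $d\to\infty$ with

$$P=d^{1-p+o(1)},\qquad Q=d^{1-q+o(1)},\qquad N=d^{\nu+o(1)},\tag{2}$$

where $p,q<1$, $\max(p,q)>0$ and $\nu\ge0$. Writing $p_+=\max(p,0)$, define the *resolution*

$$\kappa=\min\left\{\frac{1+\nu}{\max(p,q)},\ \frac{2+\nu}{p_++q_+}\right\}>1.$$

**Theorem 1.** *Consider the class (1) with budgets (2). Let $k\ge1$ be an integer and $F$ any similarity measure.*

*(a) If $k<\kappa$, every $t(w)$ with $|w|\le k$ can be estimated consistently, uniformly over $\mathcal M_d$. Moreover, $\limsup R_d(F)\le\omega_k(F)/2$.*

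*(b) Suppose $k+1>\kappa$, and let $t,t'\in\mathcal K$ agree on all words of length at most $k$. Fix any neighborhoods of $t$ and $t'$. For all large $d$, there are two models in $\mathcal M_d$ with profiles in these neighborhoods, such that the total variation distance between their data distributions tends to zero. Moreover, $\liminf R_d(F)\ge\omega_k(F)/2$.*

*In particular, if $\kappa$ is not an integer, then*

$$\boxed{\ \lim_{d\to\infty}R_d(F)=\tfrac12\,\omega_{\lfloor\kappa\rfloor}(F).\ }$$

The proof is in Appendices A–E. We note three features of the result.

- With $\gg$ meaning larger by a positive power of $d$, the condition $m<\kappa$ reads
$$N\min(P,Q)^m\gg d^{\,m-1}\qquad\text{and}\qquad N(PQ)^m\gg d^{\,2m-2}.\tag{3}$$
- In a single session, the first condition implies the second. The error is therefore a staircase whose steps can occur only at $\min(P,Q)=d^{1/2},d^{2/3},d^{3/4},\dots$ In the worst case, extra stimuli cannot replace missing neurons, or the reverse.
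- The single-session lower bound uses noiseless models, so repeating trials does not help.

## Linear Example

Let $dT_a$ and $dT_b$ be projections onto $d$-dimensional subspaces, and compare two geometries. In the first, every principal angle is $60^\circ$. In the second, a quarter of the directions are shared exactly and the rest are orthogonal.

The first geometry is a weak alignment of the whole code, and the second is a perfect alignment of part of it. Their Procrustes overlaps are $1/2$ and $1/4$. Yet both have CKA equal to $1/4$, and they agree on every word of length at most three. They first differ at $t(abab)$, which is $1/16$ in one case and $1/4$ in the other.

By Theorem 1, a single session distinguishes these geometries when $\min(P,Q)\gg d^{3/4}$. When $\min(P,Q)\ll d^{3/4}$, there are populations arbitrarily close to each for which no test asymptotically beats chance.

## Applications in Neuroscience

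All statements in this section assume (1) and (2). The proofs are in Appendix F.

### CKA is the first estimable measure of alignment

Call $F$ *estimable* if $R_d(F)\to0$. Call it *scale-invariant* if multiplying either operator by a positive constant, while staying in $\mathcal K$, leaves it unchanged.

**Corollary 2.** *If $\kappa>2$, CKA is estimable. If $\kappa<2$, then $R_d(\mathrm{CKA})\to1/2$, and every estimable scale-invariant measure is constant. If $2<\kappa<3$, a scale-invariant measure is estimable if and only if it is a function of*

$$\mathrm{CKA},\qquad \gamma_a/d,\qquad \gamma_b/d.$$

These are the same three quantities that enter the bias formula of Chun, Canatar, et al. (2025).

### Procrustes distance

Let $E_j$ be the error of the best uniform approximation of $\sqrt x$ on $[0,1]$ by a polynomial of degree at most $j$.

**Corollary 3.** *Suppose $k<\kappa<k+1$. Then $R_d(\mathcal P)\to E_{\lfloor k/2\rfloor}$, and the limit for the squared Procrustes distance is twice this. For the normalized similarity $\mathcal P/\sqrt{\operatorname{tr}T_a\operatorname{tr}T_b}$, the limit is at least $E_{\lfloor k/2\rfloor}$, and it tends to $1/2$ as $c\to0$ with $k$ fixed.*

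For one session, the limiting errors are as follows.

| Exponent of $\min(P,Q)$ | $k$ | CKA | Procrustes overlap |
|---|---|---|---|
| $(0,\,1/2)$ | 1 | $1/2$ | $1/2$ |
| $(1/2,\,2/3)$ | 2 | $0$ | $1/8$ |
| $(2/3,\,3/4)$ | 3 | $0$ | $1/8$ |
| $(3/4,\,4/5)$ | 4 | $0$ | $\approx0.068$ |

Bernstein's theorem gives $E_j\sim\beta/(2j)$ with $\beta\approx0.2802$ (Varga & Carpenter, 1985). Hence, as $\varepsilon\to0$, the critical exponent for limiting error $\varepsilon$ in one session is $1-(1+o(1))\varepsilon/\beta$. The last part of the corollary shows that allowing more uneven spectra makes the normalized problem as hard as it can be.

### Ridge predictivity

**Corollary 4.** *If $c\le1/3$ and $k<\kappa<k+1$, then*

$$R_d(\mathcal L_\lambda)\to\frac{\big(\sqrt{1+\lambda}-\sqrt\lambda\big)^{2(k-1)}}{2(1+\lambda)}.$$

Regularization makes the error fall geometrically with the resolution. As $\lambda\to0$, the limit returns to $1/2$, the error of a constant guess.

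### Pooling sessions and comparing object categories

Take $P=Q\le\sqrt d$. By (3), the threshold for CKA is $N\approx d^2/P^4$ sessions. One session of side about $d^{1/2}$ suffices and records about $d$ responses. Sessions of side $d^{1/4}$ must together record about $d^{3/2}$ responses. Pooling works, but it is much less efficient than recording one large matrix.

To compare two stimulus categories within one population, one transposes the measurement matrices. All the results then apply, with $P$ counting the shared neurons and $Q$ the stimuli per category.

## Discussion

The lower bound draws on several established ideas. Polynomial approximation and moment matching are dual in functional estimation (Lepski et al., 1999; Cai & Low, 2011). Collision arguments show that small samples cannot detect high-order structure in discrete distributions (Valiant, 2011). Matching the spectral moments of a single matrix gives lower bounds for noisy matrices (Thépaut & Verzelen, 2021) and, together with Gaussian smoothing, for linear sketches (Yang, 2026). We also use Lindeberg's replacement method.

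Two further steps are needed here. The first turns any two noncommuting profiles with equal low moments into finite matrices with exactly equal low traces. The second hides the statistics that are not traces. Monomials in a Gram matrix correspond to multigraphs. Among multigraphs with positive even degrees, only unions of cycles have as many edges as vertices, and all others have more edges. Rare, large feature activations amplify exactly those other graphs. We use such activations to cancel them, at an arbitrarily small cost in the profile.

The results are asymptotic and worst-case, and particular families of representations may be easier. At integer $\kappa$ we obtain only the bounds from the two adjacent steps. For unequal neuron counts, the theorem brackets the error using the smaller and the larger count. We do not cover correlated noise, comparisons with shared neurons, or measures that are not continuous in the profile, such as unregularized canonical correlation. The lower bounds carry over to every larger model class, but exact errors for power-law spectra remain open.

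## Conclusion

For high-dimensional representations with a bounded spectrum, the sampling budget determines which mixed moments can be measured. Those moments in turn determine the limiting worst-case error of every continuous similarity measure. CKA needs only second-order moments, and it is essentially the only measure of alignment available at the budget where these first appear. Procrustes distance and ridge predictivity depend on moments of all orders, so they keep a computable error floor under any polynomial undersampling.

# Supplementary Information

Constants $C$ may depend on every fixed parameter, but not on $d,P,Q,N$.

## A. Estimating the resolved moments

Fix $w=s_1\cdots s_m$ with $m<\kappa$. We construct an estimator of $t(w)$ whose mean squared error is $d^{-\Omega(1)}$, uniformly over $\mathcal M_d$.

### A.1 Centering and truncation

Group the stimuli in twos, and replace each two rows by their difference divided by $\sqrt2$. This gives a model of the same form with $\lfloor P/2\rfloor$ stimuli. The map $g\mapsto(g(x)-g(x'))/\sqrt2$ kills constants and is an isometry on mean-zero functions. Hence the *uncentered* kernel operators of the new model have the same norms and mixed traces as $T_a,T_b$.

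Next, set to zero every entry whose absolute value exceeds $L=\log^2d$. The moment bound in (1), with $j$ a small multiple of $L$, shows that this changes the tuning functions by $d^{-\omega(1)}$ in $L^2$. A mixed trace is the trace of a product of $2m$ tuning functions, viewed as Hilbert–Schmidt operators. It therefore also changes by $d^{-\omega(1)}$.

We may thus assume that the entries are bounded by $L$ and that each $\phi_s$ has operator norm at most $2d^{-1/2}$. Our task is to estimate the uncentered trace.

### A.2 The estimator and its variance

Choose disjoint row sets $I_1,\dots,I_m$ of size $\Theta(P)$ and disjoint column sets $J_1,\dots,J_m$ of size $\Theta(Q)$. For $i_j\in I_j$ and $\alpha_j\in J_j$, put

$$h=\prod_{j=1}^m\Phi^{s_j,1}_{i_j\alpha_j}\Phi^{s_j,2}_{i_{j+1}\alpha_j},\qquad i_{m+1}=i_1.$$

The expectation of $h$ is the mixed trace. Let $\hat t(w)$ be $d^{m-1}$ times the average of $h$ over all index tuples and sessions.

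The indices occupy the $2m$ vertices of a cycle, which is a double edge when $m=1$. For a set $U$ of vertices, let $h_U$ be the conditional expectation of $h$ given the latent variables at $U$ and the noise on edges within $U$. Two tuples that agree exactly on $U$ are conditionally independent given these variables. Therefore

$$\operatorname{Var}\hat t(w)\le\frac{d^{2m-2}}N\sum_{U\ne\emptyset}\frac{\mathbb E h_U^2}{\prod_{v\in U}n_v},\tag{S1}$$

where $n_v$ is the size of the index set at vertex $v$.

The set $U$ cuts the cycle into $|U|$ arcs, and $h_U$ is a product of one factor $M(y,y')$ per arc. For an arc of length one, the factor is an entry and is bounded by $L$. For an arc of length $\ell\ge2$, it is the kernel of a product of $\ell$ tuning operators or their adjoints. Each section of a tuning function has $L^2$ norm at most $L$, so

$$\sup_y\int M(y,y')^2\,dy'\le d^{-(\ell-1)+o(1)},\qquad \sup_{y,y'}M(y,y')^2\le d^{-(\ell-2)_++o(1)}.$$

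Both bounds also hold for $\ell=1$.

Apply the second bound to a shortest arc. The remaining arcs form a path, whose vertices we integrate one at a time using the first bound. The arc lengths sum to $2m$, so

$$\mathbb Eh_U^2\le d^{-(2m-|U|)+\iota(U)+o(1)},$$

where $\iota(U)=1$ if $U$ has no two adjacent vertices, and $\iota(U)=0$ otherwise.

The term of (S1) indexed by $U$ is thus at most $N^{-1}d^{\iota(U)-2+o(1)}\prod_{v\in U}(d/n_v)$. If $\iota(U)=1$, then $|U|\le m$. In every case, $U$ contains at most $m$ rows and $m$ columns. Hence

$$\operatorname{Var}\hat t(w)\le d^{-\nu+o(1)}\Big(d^{\,m\max(p,q)-1}+d^{\,m(p_++q_+)-2}\Big).$$

This is $d^{-\Omega(1)}$ because $m<\kappa$.

## B. From profiles to models

### B.1 Exact matching of traces

Write $\pi(S)=(\operatorname{tr}S_w)_{|w|\le k}$. This vector is additive under direct sums.

**Lemma S1.** *Let $t,t'\in\mathcal K$ agree up to order $k$. There are pairs $S,S'$ of a common size $n$, with profiles arbitrarily close to $t,t'$, such that $\pi(S)=\pi(S')$ and $\operatorname{tr}S_a,\operatorname{tr}S_b>cn$.*

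*Proof.* We first build an adjustable pair. Let $V$ be the span of all vectors $\pi(S)$. In each matrix dimension, consider the open convex set $0\prec S_a,S_b\prec I$.

The directional derivatives of $\pi$ on these sets span $V$. Indeed, suppose a linear functional annihilates them all. Its composition with $\pi$ is then constant on the closure of each set. Each closure contains zero, and every pair lies in one of them, so the functional vanishes on $V$.

Choose points $A^{(i)}$ in these sets and directions $H^{(i)}$ whose derivatives form a basis of $V$. For small $\theta$,

$$G(\theta)=\bigoplus_i\big(A^{(i)}+\theta_iH^{(i)}\big)$$

is a pair of some fixed size $n_0$. By the inverse function theorem, the vectors $\pi(G(\theta))-\pi(G(0))$ cover a closed ball of some radius $\eta>0$ about zero in $V$. Both $n_0$ and $\eta$ depend only on $k$.

Fix $\varepsilon,\delta>0$. By the definition of $\mathcal K$, there are pairs $A,A'$ approximating $t,t'$. Taking direct sums of copies, we give them a common, arbitrarily large size $n_1$. We may assume that all four matrices have trace at least $cn_1$ and that $|\pi(A)-\pi(A')|\le\delta n_1$.

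Let $j=\lceil\delta n_1/\eta\rceil$ and $n_2=\lceil\varepsilon n_1\rceil$. Choose $\theta$ with $\pi(G(\theta))-\pi(G(0))=(\pi(A')-\pi(A))/j$, and put

$$S=A\oplus G(\theta)^{\oplus j}\oplus(I_{n_2},I_{n_2}),\qquad S'=A'\oplus G(0)^{\oplus j}\oplus(I_{n_2},I_{n_2}).$$

Then $\pi(S)=\pi(S')$, and both pairs have size $n=n_1+jn_0+n_2$.

For small $\delta$ and large $n_1$, we have $jn_0<(1-c)n_2$. This gives $\operatorname{tr}S_s\ge cn_1+n_2>cn$. The added summands move every coordinate of each profile by $O(\varepsilon)$. ∎

### B.2 Bilinear realization

Given a pair $A$, let the stimulus $x$ and the neuron $u$ be independent centered random vectors with identity covariance. Set

$$\phi_s(x,u)=d^{-1/2}x^\top A_s^{1/2}u.\tag{S2}$$

The kernel is $d^{-1}x^\top A_sx'$, and the coordinates of $x$ are orthonormal functions. So $T_s$ acts as $A_s/d$ on their span and as zero on its complement.

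Suppose that $A$ has size $n_A\le d$ with $n_A/d\to1$, and that $\operatorname{tr}A_s/n_A$ exceeds $c$ by a fixed margin. Then the three spectral conditions in (1) hold for large $d$. The profile of the model is $n_A/d$ times that of $A$.

Throughout Appendices C and D, $S$ and $S'$ are the pairs from Lemma S1.

## C. Too few stimuli or too few neurons

Let $p_*=\max(p,q)$, and assume $(k+1)p_*>1+\nu$. Fix $\varepsilon>0$. Choose $\delta\in(0,1)$, and then an integer $K$, such that

$$k\delta<(k+1)p_*-1-\nu,\qquad \delta(K-1)/2>1+\nu.\tag{S3}$$

### C.1 Cancelling the statistics that are not traces

For a pair $A$ and a number $z\ge1$, the *cell* $(A,z)$ is the pair $A$ together with a random feature vector $\xi=\sigma g$. Here $g$ is standard Gaussian. Independently, $\sigma$ equals $\sqrt z$ with probability $1/z$ and is zero otherwise. The vector $\xi$ is centered and has identity covariance for every $z$.

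We combine cells by taking the direct sum of their pairs and concatenating independent feature vectors.

For $\ell\le k$ independent copies $\xi_1,\dots,\xi_\ell$ of the feature vector, a *Gram vector* is either of

$$\big(\xi_i^\top A_s\xi_j\big)_{i\le j,\ s\in\{a,b\}}\qquad\text{or}\qquad\big(\xi_i^\top A_{s_i}^{1/2}A_{s_j}^{1/2}\xi_j\big)_{i\le j}.\tag{S4}$$

In the second type, the labels $s_1,\dots,s_\ell$ are fixed. The Gram vector of a combination is the sum of the independent Gram vectors of its cells.

For a positive integer $\Lambda$, the Vandermonde system $\sum_{l=1}^Ky_l\,l^j=-\Lambda^{-j}$, $1\le j\le K$, has a rational solution of size $O(1/\Lambda)$. Put $z_0=1$ and $z_l=l\Lambda$. Taking $\Lambda$ large and clearing denominators gives integers $\mu_0>0,\mu_1,\dots,\mu_K$ with

$$\sum_{l=0}^K\mu_lz_l^{\,j}=0\quad(1\le j\le K),\qquad\sum_{l=1}^K|\mu_l|\le\varepsilon\mu_0.\tag{S5}$$

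The *first module* combines $\mu_l$ cells $(S,z_l)$ for each positive $\mu_l$ with $|\mu_l|$ cells $(S',z_l)$ for each negative $\mu_l$. The *second module* exchanges $S$ and $S'$. The modules have equal size, and their profiles are within $2\varepsilon$ of those of $S$ and $S'$, respectively.

**Lemma S2.** *The Gram vectors of the two modules have the same joint moments through order $K$.*

*Proof.* Consider one cell $(A,z)$. A product of $e$ Gram entries defines a multigraph with $e$ edges and $v\le k$ non-isolated vertices. Loops count twice toward the degree.

If some degree is odd, the expectation vanishes by symmetry. Otherwise, since $\mathbb E\sigma^{2j}=z^{j-1}$ for $j\ge1$, the expectation is $z^{e-v}$ times its value at $z=1$. Here $e\ge v$, with equality exactly when every degree is two.

If every degree is two, the graph is a disjoint union of cycles of length at most $k$. Each cycle contributes a trace $\operatorname{tr}A_w$, where $w$ lists the edge labels for the first type in (S4) and the vertex labels for the second. These traces agree for $A=S$ and $A=S'$.

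Thus every moment of order $e$ is a polynomial in $z$ of degree at most $e$, with the same constant term for $S$ and $S'$. A cumulant of order $e$ is a linear combination of products of moments whose orders sum to $e$, so it has the same two properties.

For $e\le K$, the difference $\Delta(z)$ between a cumulant of $(S,z)$ and the same cumulant of $(S',z)$ is therefore a polynomial of degree at most $K$ with no constant term. Cumulants add over independent cells. The cumulants of the two modules thus differ by $\sum_l\mu_l\Delta(z_l)$, which is zero by (S5). ∎

### C.2 Smoothing

A *smoothing cell* has $z=1$ and the pair $(\operatorname{diag}(1,0,1),\operatorname{diag}(0,1,1))$, of size two. A *block* combines $r$ modules of one kind with $\lceil\varepsilon r\rceil$ smoothing cells.

**Lemma S3.** *The Gram vectors of the two kinds of block are within $Cr^{-(K-1)/2}$ in total variation.*

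*Proof.* The smoothing cells contribute a summand $W$, independent of everything else, that has a density on the whole space of Gram vectors. For the first type in (S4), their first two coordinates give two independent $\ell\times\ell$ Wishart matrices. For the second type, their third coordinate gives one. Each has $\lceil\varepsilon r\rceil$ degrees of freedom.

A Wishart matrix $X$ with a large number $j$ of degrees of freedom has a $C^1$ density, with score $((j-\ell-1)X^{-1}-I)/2$. We have $\mathbb EX^{-1}=I/(j-\ell-1)$, and the entries of $X^{-1}$ have variance $O(j^{-3})$ (von Rosen, 1988). The gradient of the density therefore has $L^1$ norm $O(j^{-1/2})$.

Split $W$ into $K+1$ independent parts with nearly equal degrees of freedom, and put one derivative on each factor of the convolution. Every derivative of order $K+1$ of the density of $W$ then has $L^1$ norm at most $Cr^{-(K+1)/2}$.

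Hence, for any measurable $\psi$ with $|\psi|\le1$, the derivatives of order $K+1$ of $y\mapsto\mathbb E\psi(W+y)$ obey the same bound uniformly. By Taylor's theorem and Lemma S2, replacing one module changes the expectation of $\psi$ by at most $Cr^{-(K+1)/2}$. Summing over the $r$ replacements proves the claim. ∎

### C.3 The two models

Take $r=\lceil d^\delta\rceil$. Let $\Sigma$ be the pair of a block, $\xi$ its feature vector, and $n_r=\Theta(r)$ its size. Put $J=\lfloor d/n_r\rfloor$ and $A=\Sigma^{\oplus J}$.

A *localized vector* chooses one of the $J$ blocks uniformly. It equals $\sqrt J\,\xi$ on that block and zero elsewhere, so it is centered and has identity covariance.

Use (S2) without noise. If $p\ge q$, let the stimuli be localized and the neurons standard Gaussian. Otherwise, do the reverse. The two kinds of block give two models. By B.2, they satisfy the spectral conditions, and for large $d$ their profiles are within $O(\varepsilon)$ of those of $S$ and $S'$.

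We next check the moment condition. Given the localized vector, a response is Gaussian with variance at most $v=\xi^\top\Sigma_s\xi/n_r$. This is a sum of $O(r)$ independent variables of sub-exponential norm $O(1/r)$, with total mean at most one. Bernstein's inequality gives $\|v\|_{L^j}\le1+Cj/\sqrt r$. So, for large $d$, $\|\phi_s\|_{L^j}\le\sqrt{j\|v\|_{L^j}}\le2j$ for all $j\ge2$.

Now condition on all the localized vectors in a session. There are $n_*=P$ or $n_*=2Q$ of them. The data are then centered Gaussian, with independent columns in the first case and independent rows in the second. The covariance vanishes between points in different blocks. Within a block, it equals $J/d$ times the corresponding Gram vector in (S4). The data are therefore generated from the block assignments and the Gram vectors by the same random mechanism in both models.

Couple the block assignments of the two models. The probability that some block in some session receives more than $k$ points is at most $Nn_*^{k+1}J^{-k}$. On the complementary event, apply Lemma S3 to each of the at most $Nn_*$ occupied blocks, whose Gram vectors are independent. This gives

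$$\mathrm{TV}\le Nn_*^{k+1}J^{-k}+CNn_*r^{-(K-1)/2}.$$

Since $n_*=d^{1-p_*+o(1)}$ and $J=d^{1-\delta+o(1)}$, both terms tend to zero by (S3).

## D. Sessions that are too small

Now assume $p,q>0$ and $(k+1)(p+q)>2+\nu$. Put $\zeta=\sqrt{PQ}/d$, which tends to zero.

### D.1 The two models

Use (S2) with $A=S^{\oplus\lfloor d/n\rfloor}$ or $A=S'^{\oplus\lfloor d/n\rfloor}$. Draw all coordinates of $x$ and $u$ independently from the $(k+1)$-point Gauss–Hermite distribution. This distribution is bounded and symmetric, and it has the standard Gaussian moments through order $2k+1$.

Add Gaussian noise of variance two on each trial. The average of the two trials is a sufficient statistic, and it has unit noise variance.

The spectral conditions and the profiles follow from B.2. Each noiseless response is a sum of independent centered terms bounded by $C/\sqrt d$, with total variance at most one. Bernstein's inequality gives the moment condition for large $d$, with an absolute constant $B_0$.

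In one session, a single copy of $S$ contributes the random array

$$Z=d^{-1/2}\big(XS_a^{1/2}W_a,\ XS_b^{1/2}W_b\big).$$

Here $X$ has $P$ rows, each $W_s$ has $Q$ columns, and their entries are independent Gauss–Hermite variables. Different copies contribute independently. Define $Z'$ in the same way from $S'$.

### D.2 Replacing one copy

The moments of $Z$ through order $2k+1$ equal those obtained with Gaussian $X$ and $W_s$. In the Gaussian case, for small matrices $\Theta=(\Theta_a,\Theta_b)$ and $M_s=\Theta_s\Theta_s^\top/d$,

$$\log\mathbb Ee^{\langle\Theta,Z\rangle}=-\tfrac12\log\det\Big(I-\sum_sS_s\otimes M_s\Big)=\sum_w\frac{\operatorname{tr}S_w\,\operatorname{tr}M_w}{2|w|}.$$

The term indexed by $w$ has degree $2|w|$ in $\Theta$. Since $\pi(S)=\pi(S')$, we obtain

$$\mathbb EZ^{\otimes j}=\mathbb EZ'^{\otimes j}\qquad(j\le2k+1).\tag{S6}$$

For an independent copy $\tilde Z$ of $Z$,

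$$\langle Z,\tilde Z\rangle=d^{-1}\sum_s\operatorname{tr}\big(S_s^{1/2}X^\top\tilde XS_s^{1/2}\tilde W_sW_s^\top\big).$$

By Hoeffding's inequality, the entries of $X^\top\tilde X$ have $L^j$ norm at most $C\sqrt{jP}$. The entries of $\tilde W_sW_s^\top$ are independent of them and have $L^j$ norm at most $C\sqrt{jQ}$. Using $j!\ge(j/e)^j$,

$$\frac{\|\mathbb EZ^{\otimes j}\|^2}{j!}=\frac{\mathbb E\langle Z,\tilde Z\rangle^j}{j!}\le(C\zeta)^j.\tag{S7}$$

The same bound holds for $Z'$.

Let $\Gamma$ be the standard Gaussian measure. The density of $Z$ plus unit noise, relative to $\Gamma$, is $D(y)=\mathbb E\exp(\langle Z,y\rangle-|Z|^2/2)$. Define $D'$ likewise. The Hermite expansion, together with (S6) and (S7), gives

$$\|D-D'\|_{L^2(\Gamma)}^2=\sum_{j\ge2k+2}\frac{\|\mathbb EZ^{\otimes j}-\mathbb EZ'^{\otimes j}\|^2}{j!}\le C\zeta^{2k+2}.$$

Gaussian hypercontractivity (Nelson, 1973) states that $\|g\|_{L^i}^2\le\sum_j(i-1)^j\|g_j\|_{L^2}^2$ for $i\ge2$, where $g_j$ is the Hermite component of $g$ of degree $j$. Since $\mathbb EZ=0$, (S7) gives $\|D-1\|_{L^{2k+2}}\le C\zeta$. By Markov's inequality, $\Gamma(D<1/2)\le C\zeta^{2k+2}$.

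Where $\max(D,D')\ge1/2$, we have $(\sqrt D-\sqrt{D'})^2\le2(D-D')^2$. Elsewhere the left side is at most one. The squared Hellinger distance is therefore

$$\int(\sqrt D-\sqrt{D'})^2\,d\Gamma\le2\|D-D'\|_{L^2}^2+\Gamma(D<1/2)\le C\zeta^{2k+2}.$$

### D.3 All copies and all sessions

Adding the independent contributions of the other copies cannot increase Hellinger distance. Replacing the copies one at a time bounds the distance between the two single-session laws by $Cd\,\zeta^{k+1}$.

Squared Hellinger distance is subadditive over independent sessions, and it bounds squared total variation. Hence

$$\mathrm{TV}^2\le CNd^2\Big(\frac{PQ}{d^2}\Big)^{k+1}=d^{\,\nu+2-(k+1)(p+q)+o(1)}\to0.$$

## E. Proof of Theorem 1

**Part (a).** Appendix A supplies the moment estimators. Consider the profiles in $\mathcal K$ that lie within $1/\log d$ of $\hat t(w)$ for every $|w|\le k$. Let $\widehat F$ be the midpoint of the range of $F$ on this set, or a fixed value if the set is empty.

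With probability tending to one, uniformly over $\mathcal M_d$, the set contains the true profile. The error is then at most half the largest value of $|F(t)-F(t')|$ over profiles whose coordinates up to order $k$ differ by at most $2/\log d$. By compactness and continuity, this largest value tends to $\omega_k(F)$. Since $F$ is bounded, the upper bound follows.

**Part (b).** Suppose $k+1>\kappa$. If $(k+1)\max(p,q)>1+\nu$, Appendix C applies. Otherwise $(k+1)(p_++q_+)>2+\nu$. In that case both $p$ and $q$ must be positive, so Appendix D applies. Taking the approximation in Lemma S1 close enough and $\varepsilon$ small enough gives the required models.

If $F$ takes the values $F_1$ and $F_2$ on these two models, every estimator satisfies

$$\mathbb E_1|\widehat F-F_1|+\mathbb E_2|\widehat F-F_2|\ge|F_1-F_2|\,(1-\mathrm{TV}).$$

Choose $t,t'$ attaining $\omega_k(F)$. Let $d\to\infty$, and then shrink the neighborhoods. ∎

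## F. Proofs of the corollaries

For a continuous function $g$ on $[0,1]$, let $E_j(g)$ be its best uniform approximation error by polynomials of degree at most $j$. We use the standard duality (Lepski et al., 1999; Cai & Low, 2011)

$$\max_{\rho,\rho'}\Big(\int g\,d\rho-\int g\,d\rho'\Big)=2E_j(g).\tag{S8}$$

The maximum is over probability measures on $[0,1]$ with equal moments through degree $j$.

### F.1 Corollary 2

Cauchy–Schwarz gives $t(ss)\ge t(s)^2\ge c^2$, so CKA is continuous on $\mathcal K$. It depends only on words of length two, so $\omega_2(\mathrm{CKA})=0$. Comparing equal projections with orthogonal ones gives $\omega_1(\mathrm{CKA})=1$.

Any profile can be rescaled within $\mathcal K$ so that $t(a)=t(b)=c$. After this rescaling, all profiles agree at order one. A scale-invariant $F$ with $\omega_1(F)=0$ is therefore constant.

After the same rescaling, the coordinates of order two are determined by CKA and the ratios $\gamma_s/d=t(s)^2/t(ss)$. Conversely, these three quantities are scale-invariant functions of the coordinates of order at most two. So a scale-invariant $F$ has $\omega_2(F)=0$ exactly when it is a function of them. Theorem 1 completes the proof. ∎

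### F.2 Corollary 3

For a pair of size $n$, let $\rho$ be the empirical distribution of the $n$ largest eigenvalues of $S_a^{1/2}S_bS_a^{1/2}$, padded with zeros if necessary. Then

$$\mathcal P=\int\sqrt x\,d\rho,\qquad t((ab)^l)=\int x^l\,d\rho.$$

For each $j$, $\mathcal P$ is thus within $E_j$ of an affine function of $t(ab),\dots,t((ab)^j)$. This proves that $\mathcal P$ extends continuously to $\mathcal K$ and that $\omega_k(\mathcal P)\le2E_{\lfloor k/2\rfloor}$.

For the reverse inequality, take projections onto two lines whose angle has squared cosine $x$. A word in one letter has trace one. Any other word $w$ has trace $x^l$, where $l\le|w|/2$ is its number of cyclic runs of $a$.

Direct sums and limits of such pairs realize any distribution of $x$, with $t(a)=t(b)=1$. The extremal measures in (S8) for $j=\lfloor k/2\rfloor$ give profiles that agree up to order $k$ and whose overlaps differ by $2E_j$.

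Since $t(a)$ and $t(b)$ are among the matched coordinates, the claim for the squared distance follows. The same two profiles give the lower bound for the normalized similarity.

Finally, let $c\to0$. Take two pairs of size $n$ whose matrices are $2c$ times rank-$n$ projections. The projections are equal in one pair and orthogonal in the other. Their vectors $\pi$ differ by $O(c^2n)$.

For large $n$, appending $O(c^2n)$ copies of the adjustable pair from Lemma S1 makes these vectors equal. The resulting profiles have $t(s)=2c+O(c^2)$, so they lie in $\mathcal K$. Their normalized similarities are $1-O(c)$ and $O(c)$. The normalized similarity takes values in $[0,1]$, so its ambiguity tends to one. ∎

### F.3 Corollary 4

Let $g(x)=x/(x+\lambda)$. Then $\mathcal L_\lambda=\int g\,d\rho$, where $\rho$ is the spectral measure of $S_a$ weighted by $S_b/\operatorname{tr}S_b$. Its moments are $t(a^lb)/t(b)$. As in F.2, this gives continuity and $\omega_k(\mathcal L_\lambda)\le2E_{k-1}(g)$.

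Take extremal measures $\rho,\rho'$ in (S8) for $j=k-1$. Consider limits of diagonal pairs with three equally large groups of coordinates:

- On the first group, $S_a$ has spectral distribution $\rho$ and $S_b=I$.
- On the second, $S_a$ has spectral distribution $\rho'$ and $S_b=0$.
- On the third, $S_a=I$ and $S_b=0$.

Both normalized traces are at least $1/3\ge c$. Exchanging $\rho$ and $\rho'$ preserves every word in $a$ alone. It also preserves every word of length at most $k$ that contains $b$, since such a word has at most $k-1$ letters $a$. The exchange changes $\mathcal L_\lambda$ by $2E_{k-1}(g)$, so $\omega_k(\mathcal L_\lambda)=2E_{k-1}(g)$.

By Chebyshev's formula (Achieser, 1956), for $y_0>1$ the best degree-$j$ approximation error of $1/(y+y_0)$ on $[-1,1]$ is

$$\frac{\big(y_0-\sqrt{y_0^2-1}\big)^j}{y_0^2-1}.$$

With $x=(1+y)/2$, we have $g=1-2\lambda/(y+1+2\lambda)$. Substituting $y_0=1+2\lambda$ and $j=k-1$ gives the stated value. ∎
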